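\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\ro}{\mathrm{o}}
\newcommand{\rp}{\mathrm{p}}
\newcommand{\rl}{\mathrm{l}}
\newcommand{\Cf}{C_{\mathbf{f}}}
\newcommand{\Cs}{C_{\bm{\sigma}}}
\newcommand{\B}{B_{i_\star}}

\begin{document}

\title{Bounding the error of localized SDE computations\\
with one scalar Gronwall inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Metropolis-within-Gibbs sampler for the initial state of a stochastic
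differential equation (SDE) has to solve the equation again after every block
proposal. For SDEs with local interactions, Liu and Tong solve it only near the
modified block, and prove that the error decays exponentially in the radius of
the recomputed domain. Their proof has two stages, each built on vector Gronwall
inequalities and entrywise estimates of a matrix exponential. This paper gives a
proof in one stage. The perturbation and the approximation error are placed in
the same weighted maximum. The boundary of the domain then contributes no term,
and It\^o's formula with a single scalar Gronwall inequality finishes the
argument. The resulting bound has at most half the original growth rate in time.
The same calculation covers the Euler--Maruyama scheme, with a bound independent
of the step size. An explicit example settles which matrix norm the hypothesis
on the noise requires.
\end{abstract}

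\section{Introduction}

\subsection{MwG and local computation}
In many Bayesian inverse problems, the unknown is the initial state of a
spatially extended system of large dimension $n$. The Metropolis-within-Gibbs
(MwG) sampler updates this state one small block at a time. In suitably
localized Gaussian settings, its convergence rate does not depend on $n$
\cite{MTM}. Each block update calls for a new forward solve, however, so a sweep
through the blocks costs $O(n^2)$.

Liu and Tong \cite{LT} lower this cost to $O(n)$. They recompute the blocks
within distance $L$ of the modified one and reuse the stored trajectory
elsewhere. Their main result \cite[Theorem 1]{LT} says that the mean square
error of this local surrogate is exponentially small in $L$, uniformly in $n$.
Our purpose is to give a simpler proof of it.

\subsection{Existing propagation estimates}
The proof in \cite{LT} first estimates how far the change in the initial state
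spreads. That estimate is then inserted as a boundary source into a second
system of inequalities, which governs the error inside the domain. Solving the
two systems takes vector forms of the Gronwall and Volterra inequalities,
monotonicity of the matrix exponential, and off-diagonal decay for exponentials
of tridiagonal matrices. Seven lemmas lead to the theorem, and three more treat
the Euler--Maruyama scheme.

We know of no other proof of this theorem, but related estimates have a long
history, going back to Lieb and Robinson \cite{LR} for quantum spins and to
Marchioro et al.\ \cite{MPPT} for classical lattices. For diffusions on graphs,
Lacker, Ramanan and Wu \cite[Section 5]{LRW} iterate an integral inequality
along the graph distance; see \cite[Section 9]{BYY} for a recent stabilization
estimate in that setting. Oliveira, Reis and Stolerman \cite{ORS} combine a
vector Gronwall inequality with a heat kernel bound. Chen, Majda and Tong
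\cite{CMT} obtain covariance decay by comparison with a linear system.

Spatial weights are another standard tool, and they are the one used here.
Weighted norms appear in the construction of infinite systems of SDEs by Shiga
and Shimizu \cite{SS}. Tong \cite[Section 6.1]{T} tracks exponentially weighted
maxima of covariance entries in a localized Kalman filter. We also keep the
starting point of \cite{LT}, which is It\^o's formula for the squared difference
in one block.

\subsection{Simplification with a joint maximum}
Any of these methods could replace the first stage of \cite{LT}. Our
contribution is to remove the division into stages. We give the perturbation a
weight that grows exponentially with the distance from the modified block. We
give the surrogate error a constant weight, equal to the first weight at
distance $L+1$. Then we take the largest of all the weighted second moments.

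Outside the domain, the surrogate error \emph{equals} the perturbation and
carries no larger weight, so it can be left out of the maximum. Every remaining
entry compares two solutions of the same block equation, and the textbook
uniqueness argument for Lipschitz SDEs applies to it. No matrix exponential,
boundary source, induction on the distance or series is needed. The propagation
estimate is obtained together with the theorem and is not an input to it.

\subsection{Organization and preliminaries}
Section \ref{sec:setup} defines the model and the surrogate. Section
\ref{sec:err} states the error bounds in continuous and discrete time. Section
\ref{sec:ex} works out an example, and Section \ref{sec:con} concludes. The
Appendix contains the proofs, which use no result from the papers above.

A state $\x=[\x_1,\ldots,\x_m]$ consists of $m$ blocks in $\mathbb{R}^b$. Block
indices are read modulo $m$, and $d(j,k)=\min\{|j-k|,m-|j-k|\}$ for
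$1\le j,k\le m$. We write $\|\cdot\|$ for the Euclidean norm of a vector,
$\|A\|_F^2=\operatorname{tr}(AA^T)$ for the squared Frobenius norm of a matrix,
and $\|A\|_{\mathrm{op}}$ for its operator norm. Gronwall's inequality is used
in its scalar form: if $\lambda\ge 0$ and a continuous function $G$ satisfies
$G(t)\le c+\lambda\int_0^tG(s)\,ds$ on $[0,T]$, then $G(t)\le ce^{\lambda t}$.

\section{Problem setup}\label{sec:setup}

\subsection{SDE with local interaction}
Let $\W_1,\ldots,\W_m$ be standard Brownian motions in $\mathbb{R}^b$. The model
is
\begin{equation}\label{sde}
d\x_j=\f_j(t,\x_{j-1},\x_j,\x_{j+1})\,dt+\sg_j(t,\x_j)\,d\W_j,
\qquad j=1,\ldots,m,\quad t\in[0,T],
\end{equation}
where $\sg_j$ is a $b\times b$ matrix. The coefficients may be random and
adapted. Solutions are continuous adapted processes.

\begin{asu}\label{lip}
There are constants $\Cf,\Cs>0$ such that, for all $j$, $t$ and all arguments in
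$\mathbb{R}^b$,
\begin{align*}
\|\f_j(t,\x_1,\x_2,\x_3)-\f_j(t,\y_1,\y_2,\y_3)\|^2
 &\le \Cf\sum_{k=1}^3\|\x_k-\y_k\|^2,\\
\|\sg_j(t,\x_1)-\sg_j(t,\y_1)\|_F^2&\le \Cs\|\x_1-\y_1\|^2.
\end{align*}
\end{asu}

This is Assumption 1 of \cite{LT} as it is used in the proofs there, where the
squared matrix norm is the It\^o correction and hence the squared Frobenius
norm. The notation section of \cite{LT} specifies the operator norm instead.
Under that reading the theorem is false for large blocks. Proposition
\ref{prop:op} determines exactly the block sizes for which it is true, and
proves it for those.

\subsection{Local surrogate}
Fix a current state $\x^\ro(0)$ and a proposal $\x^\rp(0)$ that differ only in
block $i_\star$, and put
\[
\delta=\|\x^\ro_{i_\star}(0)-\x^\rp_{i_\star}(0)\|.
\]
Let $\x^\ro(t)$ and $\x^\rp(t)$ solve \eqref{sde} from these states with the
same Brownian motions. For an integer $L\ge0$, the local domain is
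$\B=\{j:d(j,i_\star)\le L\}$. The local surrogate $\x^\rl$ starts from
$\x^\rl(0)=\x^\rp(0)$ and satisfies
\begin{equation}\label{loc}
\begin{aligned}
d\x^\rl_j&=\f_j(t,\x^\rl_{j-1},\x^\rl_j,\x^\rl_{j+1})\,dt
          +\sg_j(t,\x^\rl_j)\,d\W_j, &&j\in\B,\\
\x^\rl_j&=\x^\ro_j, &&j\notin\B.
\end{aligned}
\end{equation}

\section{Error of local computation}\label{sec:err}

\subsection{Spatial propagation of local changes}
Given any $C_d>0$, let $\gamma=e^{C_d}+e^{-C_d}+1$. The constants of \cite{LT}
are
\[
C_1=\gamma(\Cf+\Cs+1),\qquad C_2=\max\{2\Cf/C_1,\,1\}.
\]
Our bounds involve instead
\[
\kappa=\sqrt{3\Cf e^{C_d}},\qquad \lambda=2\kappa+\Cs .
\]
The arithmetic--geometric mean inequality and $\gamma\ge\max\{3,e^{C_d}\}$ give
\begin{equation}\label{const}
2\kappa\le 3+\Cf e^{C_d}\le\gamma(\Cf+1),
\qquad\text{so}\qquad \lambda\le C_1 .
\end{equation}
The following statement therefore contains \cite[Proposition 1]{LT}.

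\begin{prop}\label{prop:spread}
Let Assumption \ref{lip} hold. For every $C_d>0$, every $j$ and every
$t\in[0,T]$,
\[
\E\|\x^\ro_j(t)-\x^\rp_j(t)\|^2\le
\delta^2e^{\lambda t}e^{-C_d\,d(j,i_\star)} .
\]
\end{prop}

\subsection{Error of the surrogate}
The main result is the next theorem. The outer inequality in \eqref{main},
together with the criterion \eqref{radius}, is \cite[Theorem 1]{LT}.

\begin{thm}\label{thm:main}
Let Assumption \ref{lip} hold. For every $C_d>0$, every $j$ and every
$t\in[0,T]$,
\begin{equation}\label{main}
\E\|\x^\rl_j(t)-\x^\rp_j(t)\|^2
\le \delta^2e^{\lambda t}e^{-C_d(L+1)}
\le C_2\,\delta^2e^{2C_1t}e^{-C_d(L+1)} .
\end{equation}
Consequently, the left side is at most $\epsilon>0$ throughout $[0,T]$ whenever
\begin{equation}\label{radius}
L\ge\frac1{C_d}\log\frac{C_2\delta^2}{\epsilon}+\frac{2C_1}{C_d}\,T .
\end{equation}
\end{thm}

\subsection{Local computation with Euler--Maruyama}
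With step size $h>0$ and $t=ih$, the Euler--Maruyama update of block $j$ is
\begin{equation}\label{em}
\tilde\x_j(t+h)=\tilde\x_j(t)
+h\,\f_j\big(t,\tilde\x_{j-1}(t),\tilde\x_j(t),\tilde\x_{j+1}(t)\big)
+\sqrt h\,\sg_j\big(t,\tilde\x_j(t)\big)W_{i,j},
\end{equation}
where $W_{i,j}\sim\mathcal N(\mathbf 0,\mathbf I_b)$ is independent of the past.
We define $\tilde\x^\ro,\tilde\x^\rp,\tilde\x^\rl$ from the same initial states
as before, with common variables $W_{i,j}$. The first two follow \eqref{em} in
all blocks. The third follows \eqref{em} in $\B$ and equals $\tilde\x^\ro$
elsewhere.

\begin{thm}\label{thm:em}
Let Assumption \ref{lip} hold. For every $C_d>0$, every $j$ and every grid time
$t=ih\le T$,
\begin{equation}\label{mainem}
\E\|\tilde\x^\rl_j(t)-\tilde\x^\rp_j(t)\|^2
\le \delta^2e^{\lambda t}e^{-C_d(L+1)}
\le C_2\,\delta^2e^{2C_1(1+h)t}e^{-C_d(L+1)} .
\end{equation}
Consequently, the left side is at most $\epsilon$ whenever \eqref{radius} holds
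with $(1+h)T$ in place of $T$.
\end{thm}

This contains \cite[Theorem 2]{LT}. The middle expression does not involve $h$,
so one radius serves for the SDE and for all step sizes.

\section{An example}\label{sec:ex}
We return to the choice of matrix norm. Take $m\ge2L+3$, $i_\star=1$ and $q>0$,
and consider
\begin{equation}\label{chain}
d\x_1=q\|\x_1\|\,d\W_1,\qquad
d\x_j=\x_{j-1}\,dt\quad(2\le j\le L+2),\qquad
d\x_j=\mathbf 0\quad(j>L+2).
\end{equation}
Here $\Cf=1$. The diffusion matrix $q\|\x_1\|\mathbf I_b$ has $\Cs=q^2$ in the
operator norm and $\Cs=bq^2$ in the Frobenius norm. Let $\x^\ro(0)=\mathbf 0$
and let $\x^\rp_1(0)$ be a unit vector, so that $\delta=1$.

Since $\x^\ro$ stays at zero and $L+2\notin\B$, we have
$\x^\rl_{L+2}=\mathbf 0$. On the other hand,
\[
\x^\rp_{L+2}(t)=\int_0^t\frac{(t-r)^L}{L!}\,\x^\rp_1(r)\,dr .
\]
The process $\x^\rp_1$ is a square integrable martingale, and It\^o's formula
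gives $\E\|\x^\rp_1(r)\|^2=e^{bq^2r}$. Thus
$\E[\x^\rp_1(r)^T\x^\rp_1(s)]=e^{bq^2\min\{r,s\}}$. For $t\ge1$ it follows that
\begin{equation}\label{lower}
\E\|\x^\rl_{L+2}(t)-\x^\rp_{L+2}(t)\|^2
=\int_0^t\!\!\int_0^t\frac{(t-r)^L(t-s)^L}{(L!)^2}\,
 e^{bq^2\min\{r,s\}}\,dr\,ds
\ge\frac{e^{bq^2(t-1)}}{((L+1)!)^2},
\end{equation}
where the last step keeps only $r,s\in[t-1,t]$. The error thus grows at the rate
given by the Frobenius constant. This leads to a complete description of the
other reading.

\begin{prop}\label{prop:op}
Replace $\|\cdot\|_F$ by $\|\cdot\|_{\mathrm{op}}$ in Assumption \ref{lip}. Then
all results of Section \ref{sec:err} hold with $b\Cs$ in place of $\Cs$. With
$C_1$ and $C_2$ left unchanged:
\begin{enumerate}
\item[(a)] If $b\le2\gamma$, the outer inequalities in \eqref{main} and
\eqref{mainem} hold, and so do the criteria for $L$. In particular, they hold
for every $C_d>0$ when $b\le6$.
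\item[(b)] If $b>2\gamma$, then for every $L$ the outer inequality in
\eqref{main} fails for some system \eqref{sde} and some $T$.
\end{enumerate}
\end{prop}

The experiments in \cite{LT} use $b=2$ and $b=4$, with noise that is absent or
additive, so the distinction does not affect them.

\section{Conclusions}\label{sec:con}
The spread of a local perturbation and the error of the local surrogate are
controlled by one scalar quantity, their joint weighted maximum. Bounding its
growth proves Proposition 1 and Theorems 1 and 2 of \cite{LT}, with smaller
constants. As in \cite{LT}, these estimates concern a single proposal and
globally Lipschitz coefficients. They do not address the accumulation of errors
along the Markov chain.

\section*{Appendix}

\subsection*{Main lemma and its proof}
For $a\in\{\ro,\rl\}$ let $\z^a=\x^a-\x^\rp$, and define
\[
w^\ro_j=e^{C_d\,d(j,i_\star)},\qquad w^\rl_j=e^{C_d(L+1)},\qquad
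G(t)=\max_{a,\,j}\;w^a_j\,\E\|\z^a_j(t)\|^2 .
\]
Only $\z^\ro_{i_\star}$ can be nonzero at time $0$, so $G(0)=\delta^2$.

\begin{lem}\label{lem}
Under Assumption \ref{lip}, $G(t)\le\delta^2e^{\lambda t}$ for $t\in[0,T]$.
\end{lem}

\noindent\textbf{Proof:}
Call a pair $(a,j)$ \emph{active} if $a=\ro$ or $j\in\B$. For $j\notin\B$ we
have $\z^\rl_j=\z^\ro_j$ and $w^\rl_j\le w^\ro_j$. Hence the maximum defining
$G(t)$ is always attained at an active pair.

For an active pair, both $\x^a$ and $\x^\rp$ satisfy the $j$-th equation of
\eqref{sde}. Subtracting gives $d\z^a_j=F^a_j\,dt+S^a_j\,d\W_j$, where by
Assumption \ref{lip}
\begin{equation}\label{FS}
\|F^a_j\|^2\le\Cf\big(\|\z^a_{j-1}\|^2+\|\z^a_j\|^2+\|\z^a_{j+1}\|^2\big),
\qquad \|S^a_j\|_F^2\le\Cs\|\z^a_j\|^2 .
\end{equation}
We may assume that $\z^\ro$ and $\z^\rl$ are bounded. Indeed, the facts above
persist if both are stopped when $\|\z^\ro\|+\|\z^\rl\|$ first reaches
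$R>\delta$, with $F^a_j$ and $S^a_j$ set to zero afterwards, and Fatou's lemma
lets $R\to\infty$ in the conclusion. Then $G$ is continuous and the stochastic
integrals have mean zero.

Since $w^a_j\le e^{C_d}w^a_k$ for $k=j-1,j,j+1$, the bounds \eqref{FS} and the
Cauchy--Schwarz inequality give, at each time,
\begin{equation}\label{key}
w^a_j\,\E\|F^a_j\|^2\le3\Cf e^{C_d}G=\kappa^2G,\qquad
w^a_j\,\E\big[2(\z^a_j)^TF^a_j+\|S^a_j\|_F^2\big]\le(2\kappa+\Cs)G=\lambda G .
\end{equation}
By It\^o's formula, every active pair therefore satisfies
\[
w^a_j\,\E\|\z^a_j(t)\|^2
=w^a_j\|\z^a_j(0)\|^2
 +\int_0^tw^a_j\,\E\big[2(\z^a_j)^TF^a_j+\|S^a_j\|_F^2\big]\,ds
\le\delta^2+\lambda\int_0^tG(s)\,ds .
\]
The maximum of the left side over active pairs is $G(t)$, and Gronwall's
inequality gives the claim. \hfill$\Box$

\subsection*{Proofs of propositions and theorems}

\noindent\textbf{Proof of Proposition \ref{prop:spread} and Theorem
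\ref{thm:main}:}
Lemma \ref{lem} says that
$\E\|\z^a_j(t)\|^2\le\delta^2e^{\lambda t}/w^a_j$ for all $a$ and $j$. For
$a=\ro$ this is the proposition, and for $a=\rl$ it is the first inequality in
\eqref{main}. The second follows from \eqref{const} and $C_2\ge1$. Finally,
\eqref{radius} is a rearrangement of
$C_2\delta^2e^{2C_1T}e^{-C_dL}\le\epsilon$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:em}:}
Define $\z^a$ and $G$ from the discrete processes. As before, $G(0)=\delta^2$
and the maximum is attained at an active pair. For such a pair and $t=ih$,
\[
\z^a_j(t+h)=\z^a_j(t)+hF^a_j+\sqrt h\,S^a_jW_{i,j},
\]
where $F^a_j$ and $S^a_j$ satisfy \eqref{FS} at time $t$. If $G(t)$ is finite,
they also satisfy \eqref{key}. Since $W_{i,j}$ is independent of the past, with
mean zero and identity covariance,
\begin{align*}
w^a_j\,\E\|\z^a_j(t+h)\|^2
&=w^a_j\,\E\Big[\|\z^a_j(t)\|^2
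  +h\big(2\z^a_j(t)^TF^a_j+\|S^a_j\|_F^2\big)+h^2\|F^a_j\|^2\Big]\\
&\le(1+\lambda h+\kappa^2h^2)\,G(t)\le e^{\lambda h}G(t).
\end{align*}
The last step uses $\kappa\le\lambda/2$. Thus $G(t+h)\le e^{\lambda h}G(t)$, and
$G(t)\le\delta^2e^{\lambda t}$ at all grid times. The conclusions follow as for
Theorem \ref{thm:main}. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:op}:}
A $b\times b$ matrix satisfies $\|A\|_F^2\le b\|A\|_{\mathrm{op}}^2$, which
gives the first assertion. In particular, the first inequalities in \eqref{main}
and \eqref{mainem} hold with the rate $2\kappa+b\Cs$. If $b\le2\gamma$, then by
\eqref{const} this rate is at most $\gamma(\Cf+1)+2\gamma\Cs\le2C_1$. This
proves (a).

If $b>2\gamma$, choose $q$ in \eqref{chain} so large that
$bq^2>2\gamma(q^2+2)=2C_1$. For large $t$, the lower bound \eqref{lower} then
exceeds $C_2e^{2C_1t}e^{-C_d(L+1)}$. This proves (b). \hfill$\Box$

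\end{document}
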